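# Learning Dynamics of Linear Denoising Autoencoders with a Bottleneck and Sampled Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known closed-form learning curves of linear denoising autoencoders (DAEs) rest on three idealisations: the initial weights are aligned with the data, the noise is averaged out, and the step size is infinitesimal. We remove all three, for arbitrary unwhitened data and for hidden layers that may be far narrower than the input. From Gaussian weights, the width $H$ need only exceed, by logarithmic factors, an explicit count $d$ of the directions that have become active. The closed form then predicts the whole reconstruction map in operator norm, with a leading error of order $\sqrt{d/H}$ for large $d$. This rate is optimal, and no width below the number of learned directions can suffice. The same bounds hold for stochastic gradient descent with freshly sampled noise and a polynomially small step size. For power-law spectra, we also determine the gradient-flow loss up to logarithmic factors at all times, including after the bottleneck has filled.

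## 1. Introduction

An autoencoder learns a representation by passing its input through a hidden layer, usually a narrow one, and then reconstructing it. A DAE must do so from a corrupted copy of the input (Vincent et al., 2008). Pretorius et al. (2018), building on Saxe et al. (2014), solved the linear case. They showed that each eigendirection of the data is learned along an explicit curve determined by its eigenvalue and the noise level.

Their result concerns gradient flow on the noise-averaged loss, started from weights that give each eigenvector its own hidden direction. Random weights do not have this form. When the width $H$ is below the input dimension $D$, there are not even enough hidden directions to go round. Nevertheless, the experiments in that paper used random weights and a bottleneck ($H=256$ and $D=784$ on MNIST), and found good agreement for the leading eigenvalues. To our knowledge this has not been explained. Later descriptions of the individual learning curves need whitened inputs, a hidden layer at least as wide as the input, or a limit of vanishing initialisation (§6).

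We prove that the closed form survives the bottleneck. The width has to be compared with the number of active directions, which can be much smaller than $D$. Our bounds need no eigenvalue gaps, and the width they require grows only logarithmically with the condition number and the inverse initial scale.

After fixing notation (§2), we state the main theorem (§3). We then show that it is close to optimal and derive a scaling law in time and width (§4), before turning to finite steps and sampled noise (§5). All proofs are in the supplementary material.

## 2. Linear Denoising Autoencoders

Let $\mathbf x\in\mathbb R^D$ be drawn uniformly from a training set, and let $\Sigma=\mathbb E[\mathbf x\mathbf x^T]\neq0$. The corrupted input is $\tilde{\mathbf x}=\mathbf x+\epsilon$, where $\epsilon$ is independent of $\mathbf x$, has mean zero and has covariance $\varepsilon I$ with $\varepsilon\ge0$. For an encoder $W_1\in\mathbb R^{H\times D}$ and a decoder $W_2\in\mathbb R^{D\times H}$, put $W=W_2W_1$. The marginalised loss is

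$$
\mathcal L=\tfrac12\mathbb E|\mathbf x-W\tilde{\mathbf x}|^2=\tfrac12\operatorname{tr}(WAW^T)-\operatorname{tr}(W\Sigma)+\tfrac12\operatorname{tr}\Sigma,\qquad A=\Sigma+\varepsilon I. \tag{1}
$$

The initial entries of $W_1$ and $W_2$ are independent centred Gaussians with variances $\sigma_1^2$ and $\sigma_2^2$. We define the *scale* of the initialisation as

$$
c=H(\sigma_1^2+\sigma_2^2),
$$

and assume $0<c\le4$. This range contains the Xavier initialisation and everything smaller.

The initialisation is rotation invariant, so we may take $\Sigma=\operatorname{diag}(\lambda_j)$ with $\lambda_1\ge\dots\ge\lambda_D\ge0$. Write $\lambda_+$ for the least positive eigenvalue, $a_j=\lambda_j+\varepsilon$, and $w_j^*=\lambda_j/a_j$ (zero if $\lambda_j=0$). Throughout, $\|\cdot\|$ is the operator norm, and $C$ denotes positive absolute constants that may change from line to line.

## 3. Learning Dynamics from Random Weights

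We begin with the idea of the argument. Learning the $k$th direction from small weights takes a time of order $\log(1/c)/\lambda_k$. Over that time a direct Grönwall estimate multiplies errors by $c^{-C\lambda_1/\lambda_k}$, which would force an exponentially large width.

We avoid this in three steps. First, we pass to the Gram matrices of the weights, whose initial expectations are aligned with the data. Second, we measure the coupling between two directions relative to their current sizes. In this measure the linearised dynamics amplify errors by at most an absolute constant, whatever the two eigenvalues are. Third, we control the nonlinear terms by grouping the eigenvalues into polylogarithmically many bands and discounting the directions that are still inactive. This last step allows $H<D$.

### 3.1. Gradient descent update

With $G=\Sigma-WA$, gradient flow on (1) is $\dot W_1=W_2^TG$ and $\dot W_2=GW_1^T$. It exists for all time because the loss is bounded below. The matrices $W$, $P=W_2W_2^T$ and $R=W_1^TW_1$ satisfy the closed system

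$$
\dot W=GR+PG,\qquad \dot P=GW^T+WG^T,\qquad \dot R=G^TW+W^TG. \tag{2}
$$

### 3.2. Random initialisation and scalar dynamics

For an eigenvalue $\lambda$, with $a=\lambda+\varepsilon$, define

$$
w=\tfrac c2\sinh\theta,\qquad m=\tfrac c2\cosh\theta,\qquad g=\lambda-aw,\qquad \dot\theta=2g,\qquad\theta(0)=0. \tag{3}
$$

A subscript $j$ refers to $\lambda=\lambda_j$. Since $\dot w=2gm$ and $\dot m=2gw$, the matrices

$$
\bar W=\operatorname{diag}(w_j),\qquad \bar P=\operatorname{diag}(m_j+\nu_0),\qquad \bar R=\operatorname{diag}(m_j-\nu_0),\qquad \nu_0=\tfrac H2(\sigma_2^2-\sigma_1^2),
$$

solve (2). They start from the expectation of $(W,P,R)(0)$.

To solve (3), put $b=ac/2$. Then $e^\theta=f_+/f_-$, where $\dot f_\pm=\pm\lambda f_\pm+bf_\mp$ and $f_\pm(0)=1$. For $\lambda>0$ this gives

$$
w(t)=\frac{c\lambda\tau(\omega+b\tau)}{(\omega+b\tau)^2-\lambda^2\tau^2},\qquad \omega=\sqrt{\lambda^2+b^2},\qquad\tau=\tanh\omega t. \tag{4}
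$$

Up to units, this is equation (5) of Pretorius et al. (2018) with $c_0=c$ and $\theta_0=0$. For aligned weights, $c_0$ is the difference of the two squared weights. For random weights, the correct value involves the sum of the two variances.

### 3.3. The solutions under a bottleneck

Fix a horizon $T>0$. We define the *number of active directions* as

$$
d=\sum_{j=1}^D\min\{1,\ (1+\varepsilon T)\,m_j(T)\}\le D. \tag{5}
$$

It can be computed from (4) before training, since $m_j^2=w_j^2+c^2/4$. A direction that has barely moved contributes only about $c(1+\varepsilon T)/2$. We also need the logarithmic factors

$$
\ell=\log(16/c),\qquad L=\ell^2\log\big(e\ell(1+\kappa)\big),\qquad\text{where }\ \kappa=\min\{\lambda_1T,\ \lambda_1/\lambda_+\}.
$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Let $\xi\ge1+\log L$, put $h=d+L\xi$, and fix an index $j$. If*

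$$
H\ge CL\ell^2h, \tag{6}
$$

*then with probability at least $1-e^{-\xi}$, gradient flow satisfies, for all $t\in[0,T]$,*

$$
\|W(t)-\bar W(t)\|\le C\Big(\sqrt{\frac hH}+L\ell\,\frac hH\Big), \tag{7}
$$

$$
|W_{jj}(t)-w_j(t)|\le C\,m_j(t)\Big(\sqrt{\frac\xi H}+\ell\,\frac hH\Big). \tag{8}
$$

*The statement remains true if $d$ and $\kappa$ are replaced by upper bounds.*

The first term in (7) dominates once $H\ge L^2\ell^2h$. Since $m_j\le w_j+c/2$, the bound (8) is a relative one. It therefore resolves the initial plateau as well as the transition.

## 4. The Effects of Width

### 4.1. How narrow the hidden layer can be

Suppose that $c<1$ and $\lambda_{k+1}>0$, and that

$$
T=\frac{\log(1/c)}{4\lambda_{k+1}},\qquad D(1+\varepsilon T)\sqrt c\le k. \tag{9}
$$

For $j>k$ we have $\theta_j(T)\le2\lambda_jT$, so $m_j(T)\le\sqrt c$. Hence $d\le2k$. By time $T$, every curve with $\lambda_j\ge4\lambda_{k+1}$ is within $5c$ of its limit (see (A2) below).

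If $a_1/\lambda_{k+1}$ is at most polynomial in $D$, then (9) holds for a polynomially small $c$. The entire transitions of these leading directions then follow (4) at width

$$
H=k\,(\log D)^{O(1)}.
$$

At the other extreme, we may use the bounds $d\le D$ and $\kappa\le\lambda_1/\lambda_+$, which do not involve $T$. If (6) holds with these values, letting $T\to\infty$ gives (7) and (8) for all $t\ge0$.

### 4.2. Limits to the approximation

The width must be at least the number of learned directions, and the leading term of (7) cannot be improved.

**Proposition 2.**

*(i) If $H<D$, then $\|W(t)-\bar W(t)\|\ge w_{H+1}(t)$ for all $t$.*

*(ii) Let $\Sigma$ be a projection of rank $k\ge2$, and let $\varepsilon=0$, $\sigma_1=\sigma_2$ and $cD\le4k$. Choose $T$ so that $w_1(T)=1/2$. Then $k/2\le d\le3k$. Under (6), with probability at least $1-e^{-\xi}-Ce^{-k/C}$,*

$$
\|W(T)-\bar W(T)\|\ge\frac1C\sqrt{\frac kH}-CL\ell\,\frac hH .
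$$

### 4.3. After the bottleneck fills

By part (i), the closed form cannot describe every direction indefinitely. The loss can still be controlled at all later times. With $W^*=\operatorname{diag}(w_j^*)$, let

$$
\mathcal E(W)=\tfrac12\|(W-W^*)A^{1/2}\|_F^2,\qquad \mathcal E_k=\tfrac12\sum_{j>k}\lambda_jw_j^* .
$$

Here $\mathcal E$ is the excess of (1) over its unconstrained minimum. By the Eckart–Young theorem, $\mathcal E_k$ is its least value at rank $k$.

**Proposition 3.** *Assume (6) and $c(1+\varepsilon T)\le1$. With probability at least $1-e^{-\xi}$, gradient flow satisfies, for every $t\ge T$,*

$$
\mathcal E_H\le\mathcal E(W(t))\le C\Big(\mathcal E(\bar W(T/2))+\mathcal E_H+\frac{L^3\ell^2h}{T(1+\varepsilon T)}\Big).
$$

For power-law data, this determines the whole loss curve up to logarithmic factors.

**Corollary 4.** *Fix $\beta>1$ and $p\ge2\beta+4$. Let $\lambda_j=j^{-\beta}$, $0\le\varepsilon\le1$, $c=D^{-p}$ and $1\le H\le D/2$. For large $D$, with probability at least $1-1/D$, gradient flow satisfies, for all $t\ge0$,*

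$$
\mathcal E(W(t))\approx\frac{r^{1-2\beta}}{r^{-\beta}+\varepsilon},\qquad r=1+\min\{H,\ t^{1/\beta}\}.
$$

*Here $\approx$ means that the ratio of the two sides lies between $(\log D)^{-K}$ and $(\log D)^K$, where $K$ depends only on $\beta$ and $p$.*

Noise therefore changes the scaling exponent from $\beta-1$ to $2\beta-1$ once learning reaches eigenvalues below $\varepsilon$.

## 5. The Relationship Between Sampled and Marginalised Noise

In practice a DAE takes finite steps and sees new noise at each one. At step $k$, let $\hat G_k$ be the average of $(\mathbf x-W\tilde{\mathbf x})\tilde{\mathbf x}^T$ over a batch with freshly drawn noise. The batch may be the full training set or an independent uniform sample of any size. The simultaneous updates are

$$
W_1\leftarrow W_1+\alpha W_2^T\hat G_k,\qquad W_2\leftarrow W_2+\alpha\hat G_kW_1^T.
$$

We assume only that $B^2=\mathbb E(|\mathbf x|^4+|\tilde{\mathbf x}|^4)$ is finite, which covers Gaussian and Laplace noise.

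**Theorem 5.** *In the setting of Theorem 1, assume (6) and*

$$
\alpha\le\frac{e^{-\xi}}{TB^2}\left(\frac{c\,h}{C(1+a_1T)H}\right)^2. \tag{10}
$$

*With probability at least $1-2e^{-\xi}$, the $k$th iterate satisfies (7) and (8) at $t=k\alpha$, for every $k\le T/\alpha$.*

For fixed confidence, (10) is polynomial in all parameters. In the setting of §4.1, an undercomplete DAE trained by ordinary stochastic gradient descent therefore traces the curves (4) within polynomially many steps.

## 6. Related Work

The hyperbolic parameterisation is due to Saxe et al. (2014), and the curve (4) to Pretorius et al. (2018). Gidel et al. (2019) treat unwhitened data from aligned weights, with perturbation bounds that grow exponentially in time. Exact solutions without alignment come from a matrix Riccati equation (Fukumizu, 1998; Tarmoun et al., 2021; Braun et al., 2022; Dominé et al., 2025). Martin et al. (2026) use this equation to analyse bottlenecks in high dimension. These solutions require whitened inputs and a structured initialisation. For an autoencoder, whitening would erase the spectrum whose effect we wish to study.

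The system (2) is known. Zhang and Peyré (2026) use it and its conservation laws to prove exponential convergence at widths proportional to the dimension. Tu et al. (2024) derive an approximate closed equation for $W$ in wide networks with Gaussian weights. The closest result to Theorem 1 that we know of is by Golikov et al. (2026). For weight-tied autoencoders, they prove convergence to decoupled logistic curves when $H/D\to\infty$, at a fixed initial scale and on fixed time intervals. They also study a narrow limit, which is governed by a different, implicit system. Glasgow and Bruna (2026) give time-uniform comparisons between finite and infinite width for shallow networks. Our theorem concerns untied weights, is non-asymptotic, has the optimal rate, and allows $H\ll D$.

Another line of work studies the sequence of saddles visited as the initialisation vanishes (Li et al., 2021; Kunin et al., 2025). We keep the scale finite and describe the transitions themselves. Scaling laws of the kind in Corollary 4 were proved for quadratic networks with isotropic inputs by Ben Arous et al. (2025).

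Several of our tools have precedents. The conserved quantities in Lemma 6 are linearised forms of the conservation of imbalance (Du et al., 2018). Lemma 9 combines masked covariance estimation (Levina and Vershynin, 2012) with the effective-rank viewpoint of Koltchinskii and Lounici (2017). Subtracting the accumulated noise, as we do for Theorem 5, is standard in stochastic approximation (Kushner and Yin, 2003).

## 7. Conclusion and Future Work

The closed-form dynamics of linear DAEs hold without aligned weights, marginalised noise or infinitesimal steps. They remain accurate under a bottleneck until the number of active directions comes within logarithmic factors of the width.

We do not describe the individual directions learned after that point. We have not optimised the logarithmic factors, and the constants are too crude to certify a network of MNIST size. The step size in (10) is sufficient but probably far from necessary. Noise that does not commute with the data covariance, and nonlinear activations, are further directions to pursue.

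## Supplementary material

Sections A–D are deterministic. Section E proves Theorem 1, and Sections F–H prove the remaining results.

### A. The scalar curves

We regard (3) as a function of $t$ and $\lambda\ge0$. Since $\dot g=-2amg$, we have $0\le g\le\lambda$. Hence $\theta$, $w$ and $m$ are nondecreasing in time, and

$$
0\le w\le w^*\le1,\qquad \frac c2\le m\le3,\qquad 2\int_0^tg=\theta(t)\le\sinh^{-1}(2/c)\le\ell. \tag{A1}
$$

For $\lambda>0$, put $v=ce^\theta/4$. Then $v-c/4\le w\le v$, so $\dot v=2gv\ge2(\lambda-av)v$. It follows that $1/v\le1/w^*+4e^{-2\lambda t}/c$, and therefore

$$
0\le w^*-w(t)\le\frac4c\,e^{-2\lambda t}+\frac c4. \tag{A2}
$$

Next, $\chi=\partial_\lambda\theta$ satisfies $\dot\chi=2(1-w)-2am\chi$ and $\chi(0)=0$. Thus $\chi\ge0$, so $\theta$ and $w$ are nondecreasing in $\lambda$. Also $\int_0^T2am\chi\le2T$, which gives $\int_0^T|\dot\chi|\le4T$.

For $\lambda>0$, put $\zeta=\lambda\chi-(\varepsilon/a)\tanh\theta$. Using $\lambda(1-w)=g+\varepsilon w$, we find

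$$
\lambda\dot\chi=\dot\theta-2am\zeta,\qquad \dot\zeta=\Big(1-\frac\varepsilon a\operatorname{sech}^2\theta\Big)\dot\theta-2am\zeta,\qquad\zeta(0)=0 .
$$

Hence $\zeta\ge0$ and $\int_0^T2am\zeta\le\theta(T)$, so $\lambda\int_0^T|\dot\chi|\le2\ell$. Since $\dot\chi=2\partial_\lambda g$, we conclude that

$$
\int_0^T|\partial_\lambda g|\,dt\le\min\{2T,\ \ell/\lambda\}. \tag{A3}
$$

### B. The coupling between two directions

Let $X=W-\bar W$, $Y=P-\bar P$ and $Z=R-\bar R$, so that $G=\operatorname{diag}(g_j)-XA$. Substituting in (2), the equations for $X$, $Y$ and $Z$ consist of linear terms and the respective quadratic terms

$$
-XAZ-YXA,\qquad-2XAX^T,\qquad-AX^TX-X^TXA. \tag{B1}
$$

The linear terms couple only the four entries of $e=(X_{ij},X_{ji},Y_{ij},Z_{ij})/\sqrt{m_im_j}$. Write $\gamma_i=a_i(m_i+m_j)$ and $\gamma_j=a_j(m_i+m_j)$. The linearised equation is $\dot e=M_{ij}e$, where

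$$
M_{ij}=\begin{pmatrix}-\gamma_j&0&g_j&g_i\\0&-\gamma_i&g_i&g_j\\g_j-a_jw_j&g_i-a_iw_i&0&0\\g_i-a_jw_i&g_j-a_iw_j&0&0\end{pmatrix}-(g_i\tanh\theta_i+g_j\tanh\theta_j)I_4. \tag{B2}
$$

This includes the case $i=j$. Define

$$
\Gamma_{ij}=a_j(m_i+m_j)+\lambda_j+1/T .
$$

**Lemma 6.** *Every solution of $\dot e=M_{ij}e$ satisfies, for $0\le s\le t\le T$,*

$$
|e(t)|\le C|e(s)|,\qquad\int_s^T\big(\Gamma_{ij}|e_1|+\Gamma_{ji}|e_2|+|\dot e|\big)\le C\ell\,|e(s)| .
$$

*Proof.* By symmetry, assume $\lambda_i\ge\lambda_j$. Put $\phi=(\theta_i+\theta_j)/2$ and $\psi=(\theta_i-\theta_j)/2$. Then $0\le\psi\le\phi$ and $|\dot\psi|\le\dot\phi=g_i+g_j$. The addition formulas give

$$
\frac{w_i+w_j}{m_i+m_j}=\tanh\phi,\qquad\frac{w_i-w_j}{m_i+m_j}=\tanh\psi,\qquad m_im_j=\frac{c^2}4(\cosh^2\phi+\sinh^2\psi).
$$

The vector $(x,y,p,r)=\sqrt{m_im_j}\,e$ evolves under the first matrix in (B2). With $D_\pm=\gamma_jx\pm\gamma_iy$, this reads

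$$
\begin{aligned}
\dot x+\dot y&=-D_++\dot\phi\,(p+r),&\qquad\dot p+\dot r&=\dot\phi\,(x+y)-D_+\tanh\phi,\\
\dot x-\dot y&=-D_--\dot\psi\,(p-r),&\dot p-\dot r&=-\dot\psi\,(x-y)+D_-\tanh\psi.
\end{aligned} \tag{B3}
$$

Introduce

$$
x_\pm=\frac{x\pm y}{\cosh\phi},\qquad k_+=\frac{p+r-(x+y)\tanh\phi}{\cosh\phi},\qquad k_-=\frac{p-r+(x-y)\tanh\psi}{\cosh\phi}.
$$

The norm of $(x_+,x_-,k_+,k_-)$ is within absolute factors of $c|e|$.

Differentiating with (B3) shows that two quantities are constant in time:

$$
k_+\cosh^2\phi\qquad\text{and}\qquad k_-\cosh\phi\cosh\psi=\tfrac12k_-(\cosh\theta_i+\cosh\theta_j).
$$

Therefore $|k_\pm|$ are nonincreasing. Moreover, using $\theta_j\le\theta_i$ in the second line,

$$
\begin{aligned}
\int_s^T\dot\phi\,|k_+|&\le|k_+(s)|\cosh^2\phi(s)\int_{\phi(s)}^\infty\operatorname{sech}^2u\,du\le|k_+(s)|,\\
\int_s^Tg_i|k_-|&\le|k_-(s)|\cosh\theta_i(s)\int_{\theta_i(s)}^\infty\operatorname{sech}u\,du\le2|k_-(s)|.
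\end{aligned} \tag{B4}
$$

The other two variables satisfy

$$
\dot x_+=-\frac{D_+}{\cosh\phi}+\dot\phi\,k_+,\qquad
\dot x_-=-\frac{D_-}{\cosh\phi}-(\dot\phi\tanh\phi-\dot\psi\tanh\psi)\,x_--\dot\psi\,k_- .
$$

The coefficient in parentheses is nonnegative. Let $z=(x_+^2+x_-^2)^{1/2}$. Since $\gamma_i\ge\gamma_j$, we have $(x_+D_++x_-D_-)/\cosh\phi\ge\gamma_jz^2$. Furthermore,

$$
\lambda_j-a_jw_i=\lambda_j(1-w_i)-\varepsilon w_i\le\lambda_i(1-w_i)-\varepsilon w_i=g_i .
$$

Hence $g_j\le\lambda_j\le g_i+\gamma_j$, and so $|\dot\psi|\le g_i+\gamma_j$. Almost everywhere, then,

$$
\dot z\le-\gamma_jz+\dot\phi\,|k_+|+(g_i+\gamma_j)|k_-| .
$$

Variation of constants and (B4) give $z(t)\le z(s)+|k_+(s)|+3|k_-(s)|$. This proves the first claim.

The first row of (B2) gives $\frac d{dt}|e_1|\le-\gamma_j|e_1|+(g_i+g_j)|e|$. By (A1) and the first claim, $\int_s^T\gamma_j|e_1|\le C\ell|e(s)|$. Since $\Gamma_{ij}\le2\gamma_j+g_j+1/T$, the same bound holds with $\Gamma_{ij}$ in place of $\gamma_j$. The argument for $e_2$ is identical. Finally, (B2) shows that $|\dot e|\le C(\Gamma_{ij}|e_1|+\Gamma_{ji}|e_2|+(g_i+g_j)|e|)$. ∎

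### C. From entries to operator norms

Put $\mu=1/(1+\varepsilon T)$. Fix weights $\rho_j\in(0,1]$ with $\rho_j^2\ge\min\{1,m_j(T)/\mu\}$. Let $S_j(t)=m_j(t)/\rho_j^2$ and $S=\operatorname{diag}(S_j)$. Because $a_j\mu\le\lambda_j+1/T$, on $[0,T]$ we have

$$
\frac c2\le S_j\le\max\{m_j,\mu\}\le3,\qquad a_j\max\{S_i,S_j\}\le\Gamma_{ij}. \tag{C1}
$$

A tilde denotes normalisation, as in $\tilde X=S^{-1/2}XS^{-1/2}$. Let $E=(\tilde X,\tilde X^T,\tilde Y,\tilde Z)$. Its entries $E_{ij}\in\mathbb R^4$ satisfy

$$
\dot E_{ij}=M_{ij}E_{ij}+F_{ij}, \tag{C2}
$$

where $F$ collects the normalised terms (B1). For index sets $I$ and $J$, we write $\|E_{IJ}\|$ for the largest operator norm of the four $I\times J$ submatrices.

Let $\eta=\eta_0/\ell$, where $\eta_0\le1$ is an absolute constant chosen below. A *band* is a set of indices whose eigenvalues all lie in $[0,\eta/T]$, or all lie in one interval $[\lambda,\lambda e^{\eta/\ell}]$. Integrating (A3) over that interval gives, for a band $I$,

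$$
\int_0^T\max_{i,i'\in I}|g_i-g_{i'}|\,dt\le2\eta. \tag{C3}
$$

For $i,i'\in I$ and $t\le T$, we therefore have

$$
|\theta_i-\theta_{i'}|\le4\eta,\qquad|m_i-m_{i'}|+|w_i-w_{i'}|\le C\eta\,m_{i'},\qquad|a_i-a_{i'}|\le C\eta(\lambda_{i'}+1/T). \tag{C4}
$$

Partition the indices into $n$ bands and choose a representative of each. Let $M_{IJ}$ and $\Gamma_{IJ}$ denote $M_{ij}$ and $\Gamma_{ij}$ at the representatives. By (C4), $\Gamma_{ij}\le C\Gamma_{IJ}$ on $I\times J$. Define

$$
\mathcal N_t(E)=\max_{I,J}\left[\sup_{s\le t}\|E_{IJ}(s)\|+\frac1\ell\int_0^t\big(\Gamma_{IJ}\|\tilde X_{IJ}\|+\Gamma_{JI}\|\tilde X_{JI}\|\big)\right].
$$

**Lemma 7.** *If $\eta_0$ is small enough, then for any integrable source $F$ and any $t\le T$, solutions of (C2) satisfy*

$$
\mathcal N_t(E)\le C\max_{I,J}\Big(\|E_{IJ}(0)\|+\int_0^t\|F_{IJ}\|\Big).
$$

*Proof.* Write $\dot E_{IJ}=M_{IJ}E_{IJ}+F_{IJ}+F'_{IJ}$, where $F'_{ij}=(M_{ij}-M_{IJ})E_{ij}$. The propagator of $M_{IJ}$ is a $4\times4$ matrix of scalars, so it only forms linear combinations of the four submatrices. Duhamel's formula, Lemma 6 and Fubini's theorem therefore give the claim with $F+F'$ in place of $F$.

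Each entry of (B2) is a sum of boundedly many products of a function of $i$ and a function of $j$. Such a product acts on a submatrix through diagonal matrices on the left and right. By (A1), (C3) and (C4), the terms containing $g$ contribute at most $C\eta\ell\sup_{s\le t}\|E_{IJ}\|$ to $\int_0^t\|F'_{IJ}\|$.

The terms containing $a_j$ act only on $\tilde X$, and those containing $a_i$ act only on $\tilde X^T$. By (C4) and $m\le3$, they contribute at most

$$
C\eta\int_0^t\big(\Gamma_{IJ}\|\tilde X_{IJ}\|+\Gamma_{JI}\|\tilde X_{JI}\|\big).
$$

Thus $\int_0^t\|F'_{IJ}\|\le C\eta_0\,\mathcal N_t(E)$, with $C$ independent of $\eta_0$. For small $\eta_0$ this is absorbed into the left-hand side. ∎

### D. The nonlinear terms

Let $E^{\rm lin}$ solve (C2) with $F=0$ and $E^{\rm lin}(0)=E(0)$. For use in Section H, we allow an additive error in (2).

**Lemma 8.** *Let $(W,P,R)$, with $P$ and $R$ symmetric, solve (2) on $[0,T']\subseteq[0,T]$ up to an additive error. Suppose that the norm of each normalised block of this error has time integral at most $\nu$. Suppose also that $\|E_{IJ}(0)\|\le\delta$ for all $I,J$, and that $\nu\le\delta\le1/(Cn\ell)$. Then*

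$$
\mathcal N_{T'}(E)\le C\delta,\qquad\mathcal N_{T'}(E-E^{\rm lin})\le C(n\ell\delta^2+\nu).
$$

*Proof.* After normalisation, and up to signs and transposes, the terms in (B1) are

$$
(\tilde XAS)\tilde Z,\qquad\tilde Y(S\tilde XA),\qquad2(\tilde XAS)\tilde X^T,\qquad\tilde X^T(S\tilde XA).
$$

By (C1), the $I\times J$ blocks of $\tilde XAS$ and $S\tilde XA$ have norm at most $C\Gamma_{IJ}\|\tilde X_{IJ}\|$. The time integral of this is at most $C\ell\,\mathcal N_t(E)$. Each block of a product is a sum over $n$ intermediate bands, so

$$
\int_0^t\|F_{IJ}\|\le Cn\ell\,\mathcal N_t(E)^2+C\nu. \tag{D1}
$$

Lemma 7 now gives $\mathcal N_t\le C_1\delta+C_1n\ell\,\mathcal N_t^2$ for an absolute $C_1\ge1$. The function $\mathcal N_t$ is continuous and starts at or below $\delta$. If $4C_1^2n\ell\delta<1$, it can never reach $2C_1\delta$. This proves the first bound. The second follows from (D1) and Lemma 7 applied to $E-E^{\rm lin}$. ∎

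### E. Random initial weights and the proof of Theorem 1

We use three standard facts (Vershynin, 2018, Chapters 4, 6 and 7).

1. The unit sphere of $\mathbb R^N$ has a $1/4$-net of at most $9^N$ points. The norm of a matrix is at most twice the maximum of its bilinear form over two such nets.
2. An $N\times H$ standard Gaussian matrix has norm at most $\sqrt N+\sqrt H+s$, except with probability $e^{-s^2/2}$.
3. (Hanson–Wright.) For a standard Gaussian vector $\mathbf g$ and a fixed matrix $M$, we have $|\mathbf g^TM\mathbf g-\operatorname{tr}M|\le C(\|M\|_F\sqrt s+\|M\|s)$, except with probability $2e^{-s}$.

**Lemma 9.** *Let $z_i\sim\mathcal N(0,s_i^2I_H)$ be finitely many independent vectors with $s_i^2\le2/H$. Let $\rho_i\in[0,1]$ and $K_{ij}\in[-1,1]$ be deterministic, and suppose $\max\{1,\sum_i\rho_i^2\}\le q\le H$. With probability at least $1-e^{-q}$, the matrix with entries*

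$$
K_{ij}\,\rho_i\rho_j\big(\langle z_i,z_j\rangle-\mathbb E\langle z_i,z_j\rangle\big)
$$

*has norm at most $C\sqrt{q/H}$.*

*Proof.* Sort the $\rho_i$ in decreasing order. Split the indices into consecutive groups $k=0,1,\dots$ of sizes $N_k=2^k\lceil q\rceil$, the last possibly smaller. Let $\varrho_k$ be the largest weight in group $k$. For $k\ge1$, the product $N_{k-1}\varrho_k^2$ is at most the sum of $\rho_i^2$ over group $k-1$. Hence $\sum_k2^k\varrho_k^2\le3$.

We first bound the blocks without the factors $\rho_i\rho_j$. On the diagonal block of group $k$, the bilinear form at fixed unit vectors is a centred Gaussian quadratic form. Its matrix has Frobenius norm at most $2/\sqrt H$ and operator norm at most $2/H$. Facts 1 and 3 bound the block by $C(\sqrt{N_k/H}+N_k/H)$, except with probability $e^{-4N_k}$.

By fact 2, the matrix of the vectors in group $k$ has norm at most $C2^{k/2}$, except with probability $e^{-4N_k}$. Condition on such vectors, and let $l>k$. The bilinear form of block $(k,l)$ at unit vectors $x,y$ is

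$$
\sum_jy_j\Big\langle\sum_ix_iK_{ij}z_i,\ z_j\Big\rangle .
$$

This is a centred Gaussian with variance at most $C2^k/H$. Fact 1 bounds the block by $C2^{k/2}\sqrt{N_l/H}$, except with probability $e^{-4N_l}$. The same holds for block $(l,k)$.

The failure probabilities sum to at most $\sum_l(2l+2)e^{-4N_l}\le e^{-q}$. Outside these events, every block $(k,l)$ has norm at most $C2^{(k+l)/2}\sqrt{q/H}$. Restoring the weights and summing the squared block norms bounds the whole matrix by $C\sqrt{q/H}\sum_k2^k\varrho_k^2$. ∎

**Proof of Theorem 1.** Take $\rho_j=1$ for the fixed index $j$, and $\rho_i^2=\min\{1,m_i(T)/\mu\}$ for the others. Then $\sum_i\rho_i^2\le d+1$.

*Choice of bands.* The spectrum is covered by $[0,\eta/T]$ and at most $1+(\ell/\eta)\log(1+\kappa/\eta)\le CL$ intervals of ratio $e^{\eta/\ell}$. Subdivide the resulting bands greedily, closing a piece as soon as its sum of $\rho_i^2$ reaches $(d+1)/L$. This adds at most $L$ pieces. We obtain $n\le CL$ bands, each with $\sum_{i\in I}\rho_i^2\le(d+1)/L+1$.

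*The initial blocks.* Let $u_i$ be the rows of $W_2(0)$ and $v_i$ the columns of $W_1(0)$. After division by $\sqrt{c/2}$, these vectors meet the conditions of Lemma 9. The components of $E(0)$ are submatrices of their weighted, centred Gram matrix.

Apply Lemma 9 to the vectors indexed by $I\cup J$, with $K\equiv1$ and $q=Ch/L\ge C\xi$. There are at most $n^2\le Ce^{2\xi}$ pairs of bands. So, except with probability $e^{-\xi}/3$,

$$
\max_{I,J}\|E_{IJ}(0)\|\le\delta:=C\sqrt{\frac h{LH}} .
$$

Condition (6) makes $n\ell\delta$ as small as Lemma 8 requires. Therefore

$$
\mathcal N_T(E)\le C\delta,\qquad\mathcal N_T(E-E^{\rm lin})\le C\ell\,\frac hH. \tag{E1}
$$

An $n\times n$ block matrix has norm at most $n$ times its largest block norm. Since $\|S\|\le3$, it follows that

$$
\sup_{t\le T}\|X-X^{\rm lin}\|\le CL\ell\,\frac hH. \tag{E2}
$$

*The linear term.* For fixed $t$, the matrix $\tilde X^{\rm lin}(t)$ is the sum of the four components of $E(0)$, each multiplied entrywise by a deterministic matrix. By Lemma 6, these multipliers are bounded by $C$. Lemma 9 with $q=C'h$ gives $\|\tilde X^{\rm lin}(t)\|\le C\sqrt{h/H}$, except with probability $4e^{-C'h}$.

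By Lemma 6 again, the $4D^2$ multipliers have combined total variation at most $CD^2\ell$ on $[0,T]$. Choose a deterministic grid of at most $CD^2\ell$ times, such that the combined variation between neighbours is at most one. Between grid points, $\tilde X^{\rm lin}$ then moves by at most $\delta$.

Since $d\ge cD/4$, we have $\log D\le d+\ell\le h$. For a large absolute $C'$, a union bound over the grid gives

$$
\sup_{t\le T}\|\tilde X^{\rm lin}(t)\|\le C\sqrt{h/H},
$$

except with probability $e^{-\xi}/3$. Together with (E2), this proves (7).

*A single curve.* Lemma 9 applied to $u_j$ and $v_j$, with $q=3\xi$, gives $|E_{jj}(0)|\le C\sqrt{\xi/H}$ except with probability $e^{-\xi}/3$. Lemma 6 extends this bound to $E^{\rm lin}_{jj}(t)$ for all $t\le T$. Since $X_{jj}=m_j\tilde X_{jj}$, the second bound in (E1) proves (8).

The argument used $d$ and $\kappa$ only as upper bounds, which gives the last assertion. ∎

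### F. Proof of Proposition 2

The matrix $W$ has rank at most $H$, and $w_{H+1}$ is the $(H+1)$th singular value of $\bar W$. This proves (i).

For (ii), we have $m_j(T)\ge1/2$ for $j\le k$ and $m_j=c/2$ for $j>k$. This gives the bounds on $d$.

For $i,j\le k$, the first line of (B3) is the linearisation of the autonomous system $(\dot w,\dot m)=(2gm,2gw)$. One of its solutions is $(\dot w,\dot m)$ itself, which starts at $(c,0)$. For $2\le i\le k$ we therefore have

$$
X^{\rm lin}_{i1}(T)+X^{\rm lin}_{1i}(T)=\langle u_i,\ b_1v_1+b_2u_1\rangle+\langle v_i,\ b_1u_1+b_2v_1\rangle,
$$

where $b_2$ is deterministic and $b_1=\dot w(T)/c\ge1/(2c)$.

Except with probability $Ce^{-H/C}$, the squared distance from $v_1$ to the line through $u_1$ is at least $c/4$. Given such $u_1$ and $v_1$, the displayed quantities are independent centred Gaussians with variance at least

$$
\frac c{2H}\cdot b_1^2\cdot\frac c4\ge\frac1{32H}.
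$$

Their Euclidean norm is at least $C^{-1}\sqrt{k/H}$, except with probability $Ce^{-k/C}$. This norm is at most $2\|X^{\rm lin}(T)\|$, so (E2) completes the proof. ∎

### G. The loss at later times

**Proof of Proposition 3.** The lower bound holds because $W$ has rank at most $H$. For the upper bound, (E1) provides a time $t_*\in[T/2,T]$ at which

$$
\sum_{I,J}\Gamma_{IJ}\|\tilde X_{IJ}\|\le Cn^2\ell\delta/T .
$$

We claim that $S_j\le2\mu T\,\Gamma_{ij}$. Certainly $\mu\le\mu T\Gamma_{ij}$. If $\lambda_jT\ge1$, then $\mu Ta_j\ge1$, so $m_j\le\mu T\Gamma_{ij}$. Otherwise $\theta_j\le2$, so $m_j\le2c\le2\mu$. The claim now follows from (C1).

Combining this with $a_jS_i\le\Gamma_{ij}$ gives $\|(XA^{1/2})_{IJ}\|\le C\sqrt{\mu T}\,\Gamma_{IJ}\|\tilde X_{IJ}\|$. Summing over blocks at time $t_*$, we obtain

$$
H\|XA^{1/2}\|^2\le CHn^4\ell^2\delta^2\mu/T\le CL^3\ell^2h\,\mu/T .
$$

Let $\bar W_>$ be the part of $\bar W$ with indices above $H$. Then $X+\bar W_>$ has rank at most $2H$. Split $XA^{1/2}$ along the range of this matrix and its orthogonal complement. This gives

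$$
\|XA^{1/2}\|_F^2\le2H\|XA^{1/2}\|^2+\|\bar W_>A^{1/2}\|_F^2\le2H\|XA^{1/2}\|^2+2\mathcal E_H .
$$

Finally, $\mathcal E(W)\le2\mathcal E(\bar W)+\|XA^{1/2}\|_F^2$ at time $t_*$. Both $\mathcal E(W(t))$ and $\mathcal E(\bar W(t))$ are nonincreasing, so the result follows. ∎

**Proof of Corollary 4.** Constants may now depend on $\beta$ and $p$. For $0\le k\le D/2$, summing the series gives

$$
\mathcal E_k\asymp(k+1)\lambda_{k+1}^2/a_{k+1}. \tag{G1}
$$

Except with probability $Ce^{-D/C}$, we have $\operatorname{tr}(P+R)(0)\le2cD$. We work on this event, which also gives $\mathcal E(W(0))\le C\mathcal E_0$.

*Lower bound.* By (2),

$$
\frac d{dt}(P_{jj}+R_{jj})\le4\lambda_jW_{jj}\le2\lambda_j(P_{jj}+R_{jj}).
$$

For $j>t^{1/\beta}$, this gives $|W_{jj}(t)|\le e^2cD\le w_j^*/2$. Hence $\mathcal E(W(t))\ge\frac14\mathcal E_{\lfloor t^{1/\beta}\rfloor}$. We also have $\mathcal E(W(t))\ge\mathcal E_H$. The lower bound now follows from (G1).

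*Upper bound.* For $k=1,2,4,\dots$ with $k\le H$, let $T_k$ be the horizon in (9). For large $D$, the inequality in (9) holds, and so does $c(1+\varepsilon T_k)\le1$. Take $\xi=2\log D$, and use the bounds $d\le2k$ and $\kappa\le D^\beta$. Then $\ell$, $L$ and $h/k$ are all polylogarithmic in $D$.

Thus (6) holds whenever $k\le H/(\log D)^{K_0}$, for a suitable constant $K_0$. By a union bound, Proposition 3 applies to all these $k$ at once, except with probability $D^{-2}\log_2D$.

By (A2), every $j$ with $\lambda_j\ge8\lambda_{k+1}$ has $w_j^*-w_j(T_k/2)\le5c$. With (G1), this gives $\mathcal E(\bar W(T_k/2))\le C\mathcal E_k$. Since $T_k\ge1/\lambda_{k+1}$, we also have $k/(T_k(1+\varepsilon T_k))\le C\mathcal E_k$. Therefore

$$
\mathcal E(W(t))\le(\log D)^{O(1)}\,\mathcal E_k\qquad\text{for all }t\ge T_k .
$$

Given $t$, take the largest admissible $k$ with $T_k\le t$. It is within a polylogarithmic factor of $r$, so (G1) gives the claim. If there is no such $k$, then $r$ is itself polylogarithmic, and $\mathcal E(W(t))\le C\mathcal E_0$ suffices. ∎

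### H. Proof of Theorem 5

We may assume $\alpha\le T$. Condition on initial weights in the event constructed in Section E. Write

$$
Q=\begin{pmatrix}P&W\\W^T&R\end{pmatrix},\qquad\mathcal G=\begin{pmatrix}0&G\\G^T&0\end{pmatrix},\qquad\mathcal V(Q)=\mathcal GQ+Q\mathcal G,
$$

so that (2) reads $\dot Q=\mathcal V(Q)$. The diagonal solution has $\|\bar Q\|\le7$. On the set $\|Q\|\le11$, the field $\mathcal V$ is bounded by $Ca_1$ and is $Ca_1$-Lipschitz in operator norm.

One step of the algorithm is $Q_{k+1}=(I+\alpha\hat{\mathcal G}_k)Q_k(I+\alpha\hat{\mathcal G}_k)$. Let $k_*$ be the first index with $\|Q_k\|>10$, and define the accumulated error

$$
\Xi_k=\sum_{i<\min\{k,k_*\}}\big(Q_{i+1}-Q_i-\alpha\mathcal V(Q_i)\big).
$$

Each summand is the martingale difference $\alpha(\hat{\mathcal G}_i-\mathcal G_i)Q_i+\alpha Q_i(\hat{\mathcal G}_i-\mathcal G_i)$, plus the term $\alpha^2\hat{\mathcal G}_iQ_i\hat{\mathcal G}_i$. For $i<k_*$, Jensen's inequality bounds the conditional mean of $\|\hat G_i\|_F^2$ by $CB^2$.

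Put $\Delta=B\sqrt{\alpha Te^\xi}$. By (10),

$$
\Delta\le\frac{c\,h}{C(1+a_1T)H}\le1. \tag{H1}
$$

Apply Doob's inequality in Frobenius norm to the martingale, and Markov's inequality to the sum of the norms of the second-order terms. With probability at least $1-e^{-\xi}$, we get

$$
\max_{k\le T/\alpha}\|\Xi_k\|\le C(\Delta+\Delta^2)\le C\Delta .
$$

Let $Q'$ be the piecewise linear path with $Q'(k\alpha)=Q_k-\Xi_k$ for $k\le\min\{k_*,T/\alpha\}$. Its slope on the $k$th step is $\mathcal V(Q_k)$. Since $a_1\le B$, we have $\alpha a_1\le\Delta$. Hence $\|Q'(t)-Q_k\|\le C\Delta$ on that step, and

$$
\|\dot Q'-\mathcal V(Q')\|\le Ca_1\Delta .
$$

By (C1), normalisation multiplies norms by at most $2/c$. So (H1) shows that $Q'$ meets the hypotheses of Lemma 8 with $\nu=h/H$, which is at most $\delta$ by (6). Its linearised solution is the one bounded in Section E, because $Q'(0)=Q_0$. Thus (E1), (7) and (8) hold for $Q'$ on its interval of definition.

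In particular, $\|Q_k-\bar Q(k\alpha)\|\le Cn\delta+C\Delta\le1$ for all $k\le\min\{k_*,T/\alpha\}$. This rules out $k_*\le T/\alpha$. Finally, $Q_k-Q'(k\alpha)=\Xi_k$ has normalised norm at most $C\Delta/c\le h/H$. The bounds (7) and (8) therefore hold for the iterates themselves. ∎
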